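# Linear embeddings of low-dimensional subsets of a Hilbert space to $\ell_p^m$: a threshold at $p=5/2$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\mathcal M$ be a subset of a Hilbert space whose normalised secant set has covering numbers $O(\epsilon^{-s})$. We ask how fast the distortion of the best linear embedding of $\mathcal M$ in $\ell_p^m$ decays with $m$. Independent Gaussian measurements cannot improve on $m^{-1/2}$. We obtain polynomially faster rates by making the measurements dependent, while keeping each of them exactly Gaussian. For $p\geqslant3$ and $s\geqslant6$, the worst-case rate is $m^{-1/2-3/s}$ up to logarithms. For $p=1$ and integer $s\geqslant2$, it lies, up to logarithms, between the optimal rates for the Euclidean spaces $\mathbb R^{s+1}$ and $\mathbb R^{s+2}$. For every $p\ne2$, the exponent is $1/2+(\min\{p+1/2,\,3\}+o(1))/s$ as $s\to\infty$.

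***Index Terms***— Restricted isometry property, box-counting dimension, zonoids, discrepancy, Gaussian coupling.

## 1. INTRODUCTION

In compressed sensing, a signal model can be stably recovered from linear measurements that almost preserve the lengths of its chords. Given a subset $\mathcal M$ of a Hilbert space $\mathcal H$ and $p\in[1,\infty)$, we say that a linear map $L\colon\mathcal H\to\mathbb R^m$ has the $\ell_p$ restricted isometry property (RIP) with constant $\delta$ if

$$(1-\delta)\|x_1-x_2\|\leqslant\|L(x_1-x_2)\|_p\leqslant(1+\delta)\|x_1-x_2\|\qquad(1)$$

for all $x_1,x_2\in\mathcal M$.

Puy, Davies and Gribonval [1] showed that such maps exist for $p=2$, even in infinite ambient dimension, when the normalised chords of $\mathcal M$ have box-counting dimension below some finite $s$. They later treated $p=1$ as well [2]. Dirksen [3] gave a general theory for $p=2$. For a fixed model, these results give $\delta$ of order $m^{-1/2}$ at best. With independent Gaussian rows, the central limit theorem imposes this rate already on a single chord.

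Faster rates are known when $\mathcal M$ is a linear subspace. For $\mathcal M=\mathbb R^{s+1}$, whose normalised chords form a sphere of dimension $s$, the best constant for $p=1$ is of order $m^{-1/2-3/(2s)}$ [4–6]. The proofs rely on the ambient dimension being fixed. We ask whether the dimension of the secant set is enough: *what rate in $\ell_p^m$ follows from the assumption of [1] alone?*

Section 2 states the problem. Section 3 gives the construction and its rate. Section 4 gives two lower bounds and deduces the threshold. Section 5 isolates the balancing result on which the construction rests. The proofs are in the appendices.

**Notations:** $\mathcal H$ is real and infinite-dimensional. Hilbert norms and operator norms are written $\|\cdot\|$, and $P_V$ is the orthogonal projection onto $V$. For a function $f$ on $\mathbb R^d$, $\mathbb Ef$ and $\|f\|_{L^2}$ refer to the standard Gaussian measure. We write $A\lesssim B$ if $A\leqslant C(\log m)^CB$. Constants may depend on the fixed parameters $p,s,R,c$, and $m$ is assumed large in terms of them.

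## 2. THE EMBEDDING RATE OF $\mathcal M$

### 2.1. The assumption on the secant set

The normalised secant set of $\mathcal M$ is

$$\mathcal S=\left\{\frac{x_1-x_2}{\|x_1-x_2\|}\;\middle|\;x_1,x_2\in\mathcal M,\ x_1\ne x_2\right\}.$$

Let $N_{\mathcal S}(\epsilon)$ be the least number of closed balls of radius $\epsilon$, centred in $\mathcal S$, that cover $\mathcal S$.

**Assumption 1.** *For some $s,R\geqslant1$, we have $N_{\mathcal S}(\epsilon)\leqslant(R/\epsilon)^s$ for all $\epsilon\in(0,1]$.*

This holds for some $R$ whenever the upper box-counting dimension of $\mathcal S$ is less than $s$, which is the assumption made in [1].

### 2.2. The worst-case exponent

**Definition 2.** *The optimal RIP constant of $\mathcal M$ is*

$$\delta_p(\mathcal M,m)=\inf_L\ \sup_{y\in\mathcal S}\big|\|Ly\|_p-1\big|,$$

*where $L$ ranges over bounded linear maps from $\mathcal H$ to $\mathbb R^m$. The worst-case exponent is*

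$$\beta_p(s)=\inf_{\mathcal M}\ \liminf_{m\to\infty}\frac{\log(1/\delta_p(\mathcal M,m))}{\log m},$$

*where $\mathcal M$ ranges over the sets satisfying Assumption 1 with exponent $s$ and some $R$.*

## 3. A CONSTRUCTION WITH DEPENDENT GAUSSIAN ROWS

### 3.1. Construction of the linear map

We keep the two steps of [1]. We first project onto the span $V$ of a minimal $(1/m)$-net of $\mathcal S$. We then set

$$Lx=(m\,c_p)^{-1/p}\big(\langle g_i,P_Vx\rangle\big)_{1\leqslant i\leqslant m},\qquad(2)$$

where each $g_i$ is a standard Gaussian vector of $V$, and $c_p$ is the $p$-th absolute moment of a standard normal variable. The improvement comes from the choice of the joint law of the rows.

**Theorem 3.** *Let $p\in[1,\infty)$ and let Assumption 1 hold. There is a joint law of $g_1,\dots,g_m$, with standard Gaussian marginals, such that with probability at least $1-1/m$,*

$$\sup_{y\in\mathcal S}\big|\|Ly\|_p-1\big|\ \lesssim\ m^{-1}+m^{-\frac12-\frac3s}+m^{-\frac12-\frac{p+1/2}{s+1}}.\qquad(3)$$

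*For $p=2$, the last term can be omitted.*

The proof is in Appendix C.

### 3.2. Comparison with known results

For $p=1$ and $s\geqslant2$, Theorem 3 gives the RIP with $\delta^{-2(s+1)/(s+4)}$ measurements, up to logarithms. Theorem III.3 of [2] requires order $\delta^{-2}$.

For subspaces and $p=1$, the problem is that of approximating a Euclidean ball by a zonotope with $m$ summands. The optimal rate for $\mathbb R^{k+1}$ is $m^{-1/2-3/(2k)}$. The lower bound is due to Bourgain, Lindenstrauss and Milman [4]. Matching upper bounds, valid for all zonoids, are due to Matoušek [5] and Siegel [6]. The last term of (3) is this rate with $k=s+1$. Thus, for integer $s\geqslant2$ and up to logarithms, an arbitrary model embeds in $\ell_1^m$ as accurately as a subspace whose secant set has one more dimension.

Li, Lin and Woodruff [7] found the corresponding exponent for sketching $\ell_p$ subspaces of fixed dimension. The constants in these upper bounds depend on the ambient dimension. In our setting, $\dim V$ grows polynomially with $m$.

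## 4. TWO OBSTRUCTIONS

### 4.1. The kernel of $L$

The first lower bound uses only the fact that $L$ has rank at most $m$.

**Theorem 4.** *For every $p\in[1,\infty)$ and $s\geqslant1$, there are a compact set $\mathcal M$ satisfying Assumption 1 and a constant $c_0>0$ such that, for all large $m$,*

$$\delta_p(\mathcal M,m)\geqslant c_0\,m^{-\frac12-\frac3s}(\log m)^{-\frac1s}.$$

### 4.2. The singularity of $|x|^p$

The second lower bound is classical. It is proved in [4] for $p=1$, and the same argument applies to other exponents (see also [7]). We include it for completeness.

**Proposition 5.** *If $p\geqslant 1$ is not an even integer and $k\geqslant1$, there is $c_0>0$ such that $\delta_p(\mathbb R^{k+1},m)\geqslant c_0\,m^{-1/2-(p+1/2)/k}$.*

Both results are proved in Appendix D.

### 4.3. The threshold

**Corollary 6.**

1. *If $p>5/2$ and $s\geqslant\max\{6,\,6/(2p-5)\}$, then*
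$$\beta_p(s)=\frac12+\frac3s.$$
2. *If $1\leqslant p\leqslant5/2$, $p\ne2$ and $s\geqslant2p$, then*
$$\frac12+\frac{p+1/2}{s+1}\leqslant\beta_p(s)\leqslant\frac12+\frac{p+1/2}{\lfloor s\rfloor}.$$
3. *For every $p\in[1,\infty)$ with $p\ne2$,*
$$\lim_{s\to\infty}s\left(\beta_p(s)-\tfrac12\right)=\min\left\{p+\tfrac12,\ 3\right\}.$$

*Proof.* In the first case, the second term of (3) is the largest, and Theorem 4 matches it. In the second case, the third term is the largest, and we apply Proposition 5 with $k=\lfloor s\rfloor$. The limit follows. □

## 5. KEY INGREDIENT FOR THE DESIGN OF THE ROWS

Fix $c\geqslant1$. We call $h\colon\mathbb R^d\to\mathbb R$ *simple* if it is smooth, its derivatives have at most polynomial growth, and there is a subspace $E_h$ of dimension at most $6$ such that

$$h(x)=h(P_{E_h}x),\qquad|h(x)|\leqslant c\,(1+\|P_{E_h}x\|)^3,\qquad\|\nabla h(x)\|\leqslant m^c(1+\|P_{E_h}x\|)^3.$$

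Suppose that $d\leqslant m^c$, and that we are given at most $(\log m)^c$ families, each containing at most $m^c$ simple functions. Let $f$ belong to one of them. For $a\in\{0,1,2\}$, let $N_a(f)$ be the smallest cardinality of one of the given families $\mathcal F$ for which

$$f=hQ,\qquad h\in\mathcal F,\qquad Q\text{ a polynomial of degree}\leqslant a,\qquad\|Q\|_{L^2}\leqslant2.$$

We call an event *overwhelming* if it fails with probability at most $C\exp(-(\log m)^2/C)$. An intersection of polynomially many such events is again overwhelming.

**Proposition 7.** *There is a joint law of standard Gaussian vectors $g_1,\dots,g_m\in\mathbb R^d$ such that, on an overwhelming event, every member $f$ of the families satisfies*

$$\Big|\sum_{i=1}^m\big(f(g_i)-\mathbb Ef\big)\Big|^2\lesssim1+\min\Big\{m\,\mathbb Ef^2,\ N_1(f),\ \sqrt{N_0(f)N_2(f)}\Big\}.\qquad(4)$$

The first entry of the minimum is what independent rows give. The other two depend neither on $m$ nor on $d$, and the smaller of them is at most $(N_0N_1N_2)^{1/3}$.

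To prove (4), we grow the rows as correlated Brownian motions, one block of directions at a time. On a block of dimension about $D$, the three factorisations of $f$ cost $N_0/D$, $N_1$ and $N_2D$, respectively. We may use the cheapest on each block, and $D$ cancels in the geometric mean.

To deduce Theorem 3, we expand $|\langle g,y\rangle|^p$ to third order along a chain of nets. Each third-order term contains three increments and has the three required factorisations. This produces the exponent $3/s$.

## 6. CONCLUSION

Polynomial covering numbers of the secant set suffice for a rate polynomially faster than $m^{-1/2}$ in every $\ell_p^m$ with $1\leqslant p<\infty$. For large $s$, the main obstruction is the kernel of $L$ when $p>5/2$, and the singularity of $|x|^p$ when $p<5/2$ and $p\ne2$.

We have not determined $\beta_p(s)$ exactly for all parameters. In particular, for $p=1$ and integer $s$, a gap of one dimension remains. It arises because (4) counts all the functions in a family, although most of those used in Appendix C vanish at a typical row. We have not tracked the dependence of the constants on $s$, and we make no claim of computational efficiency.

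We end with related work. For finite sets and $p=2$, Jain [8] recently obtained the optimal Johnson–Lindenstrauss dimension by a walk on positive semidefinite matrices. That method uses the fact that $\|Ly\|_2^2$ is linear in $L^{\mathsf T}L$, which is specific to $p=2$.

Several of our tools adapt known ideas. Lemma 8 is a block form of the Gaussian fixed-point walks of [9, 10]. Lemma 9 is in the spirit of Forster's isotropic position [11]. Martingale representations of random vectors are used to study their sums in [12], and the supermartingale in Appendix B follows Neveu's proof of hypercontractivity [13]. The union bound over linear maps in Appendix D follows Larsen and Nelson [14].

## A. TWO PRELIMINARY LEMMAS

The first lemma gives the instantaneous correlation between the rows.

**Lemma 8.** *Let $A_1,\dots,A_m\colon U\to U'$ be linear maps between Euclidean spaces, with $\|A_i\|\leqslant1$. There is a centred Gaussian vector $\xi=(\xi_1,\dots,\xi_m)\in U^m$ with*

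$$\operatorname{Cov}(\xi_i)=I,\qquad\operatorname{Cov}(\xi)\preceq4I,\qquad\operatorname{Cov}\Big(\sum_iA_i\xi_i\Big)\preceq4I.$$

*Moreover, $\xi=\Xi(A)\zeta$, where $\zeta$ is a standard Gaussian vector and the matrix $\Xi(A)$ depends smoothly on $A=(A_1,\dots,A_m)$.*

*Proof.* Define $T_i\colon U\to U'\oplus U^m$ by $T_iu=(A_iu,\iota_iu)$, where $\iota_i$ is the inclusion of the $i$-th factor. Then $T_i^{\mathsf T}T_i\preceq2I$. Take independent standard Gaussian vectors $Z_0\in U'\oplus U^m$ and $\zeta_1,\dots,\zeta_m\in U$, and set

$$\xi_i=-\tfrac12T_i^{\mathsf T}Z_{i-1}+\big(I-\tfrac14T_i^{\mathsf T}T_i\big)^{1/2}\zeta_i,\qquad Z_i=Z_{i-1}+T_i\xi_i.$$

If $Z_{i-1}$ is standard, then so is $\xi_i$, and $\mathbb E\,\xi_iZ_{i-1}^{\mathsf T}=-T_i^{\mathsf T}/2$. Hence $\operatorname{Cov}(Z_i)=I+T_iT_i^{\mathsf T}-T_iT_i^{\mathsf T}=I$. By induction, $Z_m$ is standard, so

$$\Big(\sum_iA_i\xi_i,\ \xi\Big)=Z_m-Z_0$$

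has covariance at most $4I$. The matrices under the square roots are at least $I/2$, which gives smoothness. □

The second lemma gives the order in which directions are revealed. We use the setting of Section 5 and put $\eta=m^{-c}$. For a subspace $W\subset\mathbb R^d$ and a unit vector $u\perp W$, define

$$q_W(z)=\|P_{W^\perp}z\|^2+\eta^2\|z\|^2,\qquad\ell_h(u,W)=\max\{\langle u,z\rangle^2\mid z\in E_h,\ q_W(z)\leqslant1\}.$$

Note that $0\leqslant\ell_h(u,W)<1$.

**Lemma 9.** *There are subspaces $\{0\}=V_0\subset\dots\subset V_B=\mathbb R^d$, with $B\lesssim1$ and $\dim V_b\lesssim2^b$, such that*

$$\sum_{h\in\mathcal F}\ell_h(u,V_{b-1})\lesssim|\mathcal F|\,2^{-b}\qquad(5)$$

*for every family $\mathcal F$, every $1\leqslant b\leqslant B$ and every unit vector $u\perp V_{b-1}$.*

*Proof.* Let $\operatorname{Av}$ denote the average over a uniformly chosen family and then a uniformly chosen member $h$ of it. Set

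$$\Psi(W)=\operatorname{Av}\,\log\det(q_W|_{E_h}).$$

The values of $\Psi$ lie in an interval of length at most $6\log(1+\eta^{-2})$.

Adding $u$ to $W$ subtracts $\langle u,z\rangle^2$ from $q_W(z)$. This multiplies the determinant by $1-\ell_h(u,W)$, so $\Psi$ decreases by at least $\operatorname{Av}\ell_h(u,W)$.

Put $B=\lceil\log_2d\rceil+1$. For $1\leqslant b<B$, start from $W=V_{b-1}$. As long as some unit vector $u\perp W$ has $\operatorname{Av}\ell_h(u,W)>2^{-b}$, add it to $W$. Call the resulting space $V_b$. Every addition up to this stage has decreased $\Psi$ by more than $2^{-b}$, so $\dim V_b\leqslant6\cdot2^b\log(1+\eta^{-2})$. Finally, set $V_B=\mathbb R^d$.

For unit $u\perp V_{b-1}$, we have $\operatorname{Av}\ell_h(u,V_{b-1})\leqslant2^{1-b}$. This is trivial for $b=1$ and follows from the stopping rule otherwise. There are at most $(\log m)^c$ families, so (5) follows. □

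## B. PROOF OF PROPOSITION 7

**The process.** Let $U_b=V_b\cap V_{b-1}^\perp$. For $t\in[b-1,b]$, put

$$\Sigma_t=(b-t)P_{U_b}+P_{V_b^\perp},\qquad f_t(x)=\mathbb E\,f(x+\Sigma_t^{1/2}Z),$$

where $Z$ is standard Gaussian.

For each pair $\alpha=(\mathcal F,a)$ with $a\in\{0,1,2\}$, let $\Phi^\alpha$ be the vector-valued function with coordinates $hH$. Here $h$ runs over $\mathcal F$, and $H$ runs over an $L^2$-orthonormal basis of the polynomials of degree at most $a$. Thus, for any vector $w$,

$$\langle w,\Phi^\alpha\rangle=\sum_{h\in\mathcal F}hQ_h,\qquad\deg Q_h\leqslant a,\qquad\sum_h\|Q_h\|_{L^2}^2=\|w\|^2.\qquad(6)$$

Let $\nu\lesssim1$ be the number of pairs $\alpha$.

We define processes $X_1,\dots,X_m$ in $\mathbb R^d$, started at $0$. For $t\in[b-1,b]$, let $J_i^\alpha$ be the derivative of $\Phi_t^\alpha$ at $X_i(t)$, restricted to $U_b$. Stack these maps as

$$A_i=\left(\frac{J_i^\alpha}{\sqrt\nu\,(1+\max_j\|J_j^\alpha\|)}\right)_\alpha,$$

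so that $\|A_i\|\leqslant1$. On this interval, let

$$(dX_1,\dots,dX_m)=\Xi(A)\,dW_t\in U_b^m,$$

where $W_t$ is a standard Brownian motion and $\Xi$ is given by Lemma 8. The coefficients are bounded, and locally Lipschitz in space uniformly in time. The equation therefore has a strong solution.

Each $X_i$ is a continuous martingale with covariation $P_{U_b}dt$ on $[b-1,b]$. By Lévy's characterisation, $g_i:=X_i(B)$ is standard Gaussian. For smooth $f$ with derivatives of polynomial growth, Itô's formula gives

$$f(g_i)-\mathbb Ef=\int_0^B\langle\nabla f_t(X_i),dX_i\rangle.\qquad(7)$$

We use the exponential inequality for continuous martingales started at $0$:

$$\mathbb P\Big\{\sup_t|M_t|\geqslant\lambda\sqrt v,\ [M]_B\leqslant v\Big\}\leqslant2e^{-\lambda^2/2}.\qquad(8)$$

Applied to coordinates of the $X_i$, it shows that the following event $\Omega$ is overwhelming: for all $i,t,h,b$,

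$$\|P_{E_h}X_i(t)\|\leqslant\sqrt6\log m,\qquad\|P_{V_b}X_i(t)\|\leqslant\sqrt{\dim V_b}\,\log m.$$

**Bound on the derivatives.** Fix $t\in(b-1,b)$, and write $\theta=b-t$ and $D=2^b$. We claim that, on $\Omega$,

$$\|J_i^{(\mathcal F,a)}\|^2\lesssim|\mathcal F|\,D^{a-1}\min\{\theta^{-1},\eta^{-2}\}.\qquad(9)$$

Fix the value $x=X_i(t)\in V_b$ and put $G=x+\Sigma_t^{1/2}Z$. Let $u\in U_b$ be a unit vector, $h\in\mathcal F$, and $Q$ a polynomial of degree at most $a$.

The space $F=V_b+E_h$ has dimension $\lesssim D$. Since $\Sigma_t$ is the identity on $F^\perp$, the component $P_{F^\perp}G$ is standard Gaussian on $F^\perp$ and independent of $P_FG$. Let $\bar Q$ be the Gaussian average of $Q$ over this component. It is a polynomial on $F$ with $\|\bar Q\|_{L^2}\leqslant\|Q\|_{L^2}$, and

$$\partial_u(hQ)_t(x)=\mathbb E\big[h(G)\,\partial_u\bar Q(G)\big]+\langle u,z\rangle,\qquad z:=\mathbb E\big[\bar Q(G)\nabla h(G)\big]\in E_h.\qquad(10)$$

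The Hermite expansion of $\bar Q$ and the Cauchy–Schwarz inequality give

$$|\bar Q(y)|\leqslant C\|Q\|_{L^2}\big(1+\dim F+\|P_Fy\|^2\big)^{a/2}.$$

A derivative of $\bar Q$ in a unit direction obeys the same bound with $a-1$ in place of $a$, and vanishes if $a=0$.

On $\Omega$, every fixed moment of $\|P_FG\|/\sqrt D$ and of $\|P_{E_h}G\|$ is $\lesssim1$. The first term of (10) is therefore $\lesssim D^{(a-1)/2}\|Q\|_{L^2}$ in absolute value. The bound on $\nabla h$ gives

$$\eta\|z\|\lesssim D^{a/2}\|Q\|_{L^2}.$$

For a unit vector $e$, Gaussian integration by parts yields

$$\langle z,\Sigma_t^{1/2}e\rangle=\mathbb E\Big[h(G)\Big(\langle Z,e\rangle\bar Q(G)-\langle\nabla\bar Q(G),\Sigma_t^{1/2}e\rangle\Big)\Big].$$

Hence $\|\Sigma_t^{1/2}z\|\lesssim D^{a/2}\|Q\|_{L^2}$. Since $\Sigma_t\succeq\theta P_{V_{b-1}^\perp}$, the two bounds on $z$ imply

$$q_{V_{b-1}}(z)\lesssim\min\{\theta^{-1},\eta^{-2}\}\,D^a\|Q\|_{L^2}^2.\qquad(11)$$

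Now take a unit vector $w$ in (6), and sum (10) over $h$ with $Q=Q_h$. The first terms contribute $\lesssim|\mathcal F|^{1/2}D^{(a-1)/2}$. For the second terms, the Cauchy–Schwarz inequality, (5) and (11) give

$$\Big|\sum_h\langle u,z_h\rangle\Big|^2\leqslant\sum_h\ell_h(u,V_{b-1})\cdot\sum_hq_{V_{b-1}}(z_h)\lesssim|\mathcal F|\,D^{a-1}\min\{\theta^{-1},\eta^{-2}\}.$$

This proves (9).

**The last two bounds in (4).** Consider the martingale

$$M_t=\sum_i\big(f_t(X_i(t))-\mathbb Ef\big).$$

For each $a$, we can write $f=\langle w,\Phi^\alpha\rangle$ with $\|w\|\leqslant2$, $\alpha=(\mathcal F,a)$ and $|\mathcal F|=N_a(f)$. By (7) and Lemma 8,

$$\frac{d[M]_t}{dt}\leqslant16\,\nu\,\big(1+\max_i\|J_i^\alpha\|\big)^2.$$

We have $\int_0^1\min\{\theta^{-1},\eta^{-2}\}\,d\theta\lesssim1$. On $\Omega$, the $b$-th interval therefore contributes

$$\lesssim1+\min\{N_0/D,\ N_1,\ N_2D\}\leqslant1+\min\{N_1,\sqrt{N_0N_2}\}$$

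to $[M]_B$. We sum over the $B\lesssim1$ intervals and apply (8) with $\lambda=\log m$.

**The first bound in (4).** Let $\varphi$ be smooth, with derivatives of polynomial growth, and bounded above and below by positive constants. Put

$$Y_t=\tfrac14\sum_i\log\varphi_t(X_i),\qquad v_i=P_{U_b}\nabla\log\varphi_t(X_i).$$

The drift of $Y$ is $-\frac18\sum_i\|v_i\|^2$. Since $\operatorname{Cov}(\xi)\preceq4I$ in Lemma 8, we also have $d[Y]_t\leqslant\frac14\sum_i\|v_i\|^2dt$. Thus $e^Y$ is a bounded supermartingale, and

$$\mathbb E\prod_i\varphi(g_i)^{1/4}\leqslant(\mathbb E\varphi)^{m/4}.\qquad(12)$$

Fix a smooth even function $\chi\colon\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $K=c(1+\sqrt6\log m)^3$ and $\tilde f=f\,\chi(f/K)$. Then $|\tilde f|\leqslant2K$, we have $\tilde f(g_i)=f(g_i)$ on $\Omega$, and Gaussian tail bounds give $m\,\mathbb E|f-\tilde f|\leqslant C$.

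Apply (12) to $\varphi=\exp(4\lambda(\tilde f-\mathbb E\tilde f))$ with $\lambda=\pm(16K+\sqrt{m\mathbb Ef^2})^{-1}$. Since $e^x\leqslant1+x+x^2$ for $|x|\leqslant1$,

$$\mathbb E\exp\Big(\lambda\sum_i(\tilde f(g_i)-\mathbb E\tilde f)\Big)\leqslant\exp(4m\lambda^2\mathbb Ef^2)\leqslant e^4.$$

By Markov's inequality, the sum is at most $(\log m)^2/|\lambda|$ in absolute value on an overwhelming event. A union bound over $f$ completes the proof. □

## C. PROOF OF THEOREM 3

**Reduction to a finite set.** Identify $V$ with $\mathbb R^d$, where $d\leqslant(Rm)^s$. The set $\mathcal S'=P_V\mathcal S$ satisfies the covering bound of Assumption 1, and its points have norm in $[1-1/m,1]$.

For each integer power $\epsilon$ of $2$, let $Y_\epsilon$ be a minimal $\epsilon$-net of $\mathcal S'$. Assign to each point of $Y_\epsilon$ a parent in $Y_{2\epsilon}$ at distance at most $2\epsilon$. Let $\epsilon_*$ be the largest power of $2$ not exceeding $1/(m\sqrt d)$.

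For any joint law with standard Gaussian marginals, it is overwhelming that

$$\|g_i\|\leqslant\sqrt d\log m,\qquad|\langle g_i,y\rangle|\leqslant\log m\qquad(1\leqslant i\leqslant m,\ y\in Y_{\epsilon_*}).$$

On this event, replacing a point of $\mathcal S'$ by a nearest point of $Y_{\epsilon_*}$ changes $\|Ly\|_p$ by $\lesssim1/m$. Also, $\mathbb E|\langle g,y\rangle|^p=c_p(1+O(1/m))$ on $\mathcal S'$. It therefore suffices to show, for all $y\in Y_{\epsilon_*}$, that

$$\Big|\sum_i\big(|\langle g_i,y\rangle|^p-\mathbb E|\langle g,y\rangle|^p\big)\Big|^2\lesssim\Gamma:=1+m^{1-\frac6s}+m^{1-\frac{2p+1}{s+1}}.\qquad(13)$$

**Splitting the singularity.** With $\chi$ as in Appendix B, put $\psi(x)=|x|^p(\chi(x)-\chi(2x))$. This function is smooth and supported in $[-2,2]$. Let $r$ range over the powers of $2$ in $[1/m,\,2\log m)$. By telescoping,

$$\Big||x|^p-\sum_rr^p\psi(x/r)\Big|\leqslant(2/m)^p+|x|^p\,\mathbf 1_{\{|x|>\log m\}}.$$

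The remainder contributes $O(1)$ to the sum in (13). There are $O(\log m)$ values of $r$, so we may bound the contribution of each $r^p\psi(\langle g,y\rangle/r)$ separately.

**Expansion along the nets.** Fix $r$ and define $J$ by $r2^{-J}=\epsilon_*$. For $0\leqslant j\leqslant J$, let $y_j\in Y_{r2^{-j}}$ be the ancestor of $y=y_J$. Put $y_j=y_0$ for $j<0$. The point $y_j$ determines all earlier ones, and it takes at most

$$n_j:=|Y_{r2^{-j}}|\lesssim(2^j/r)^s$$

values.

Let $t_j=\langle g,y_j\rangle/r$. As linear forms in $g$, the differences $t_j-t_{j-a}$ have norm at most $14\cdot2^{-j}$ for $a\leqslant3$, and $t_J-t_0$ has norm at most $2$.

Write $\psi_j^a=\psi[t_j,\dots,t_{j-a}]$ for the divided difference of order $a$. By the Hermite–Genocchi formula, it is an average of $\psi^{(a)}/a!$ over convex combinations of its nodes. It is thus smooth in the nodes, with bounded derivatives. Moreover,

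$$\psi_j^{a-1}-\psi_{j-1}^{a-1}=\psi_j^a\,(t_j-t_{j-a}),\qquad\psi_0^a=\psi^{(a)}(t_0)/a!.$$

Telescoping with $a=1,2,3$ gives the exact identity

$$\psi(t_J)=\psi(t_0)+\psi'(t_0)(t_J-t_0)+14^2\sum_{l=1}^J\sum_{k=1}^l\sum_{j=0}^k2^{-(j+k+l)}\,h_j\lambda_k\lambda_l',\qquad(14)$$

where

$$h_0=\tfrac12\psi''(t_0),\qquad h_j=2^j\psi_j^3\,(t_j-t_{j-3})\quad(j\geqslant1),$$

$$\lambda_k=\tfrac{2^k}{14}(t_k-t_{k-2}),\qquad\lambda_l'=\tfrac{2^l}{14}(t_l-t_{l-1}).$$

The linear forms $\lambda_k$ and $\lambda_l'$ have norm at most $1$. In particular, $\|\lambda_k\lambda_l'\|_{L^2}\leqslant\sqrt3$.

**The families.** For each $(r,j,k,l)$, form the three families

$$\{h_j\},\qquad\{h_j\lambda_k\},\qquad\{h_j\lambda_k\lambda_l'\}$$

by letting $y$ range over $Y_{\epsilon_*}$. Their cardinalities are at most $n_j$, $n_k$ and $n_l$. For each $r$, form also the families $\{\psi(t_0)\}$, $\{\psi'(t_0)\}$ and $\{\psi'(t_0)(t_J-t_0)\}$.

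Each of these functions depends on at most six linear forms. Each is the product of at most three linear forms of bounded norm and a bounded smooth function whose gradient is at most $C/r\leqslant Cm$. They are therefore simple, for a suitable $c=c(p,s,R)$. There are $O(\log^4m)$ families, each of polynomial size. We apply Proposition 7 to all of them at once.

Let $f=h_j\lambda_k\lambda_l'$. Then $N_2(f)\leqslant n_j$, $N_1(f)\leqslant n_k$ and $N_0(f)\leqslant n_l$. With $\rho=2^{-(j+k+l)/3}$, we obtain

$$\min\{N_1,\sqrt{N_0N_2}\}\leqslant(n_jn_kn_l)^{1/3}\lesssim(r\rho)^{-s}.$$

Next, $f$ vanishes unless the interval spanned by $t_j,\dots,t_{j-3}$ meets $[-2,2]$. On an overwhelming event for $g$, we have $|f|\lesssim1$ and this interval has length $\lesssim1$. On that event, $f\ne0$ forces $|\langle g,y_j\rangle|\lesssim r$. This has probability $\lesssim r$, because $\|y_j\|\geqslant1/2$. The complementary event contributes $O(1/m)$ to $\mathbb Ef^2$, since $\mathbb Ef^4\leqslant C$. Hence $\mathbb Ef^2\lesssim r$.

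We have $mr\geqslant1$ and $1\lesssim(r\rho)^{-s}$. By (4), the squared error of the corresponding term of $r^p\psi(t_J)$ is therefore

$$\lesssim r^{2p}\rho^6\min\{mr,\ (r\rho)^{-s}\}.\qquad(15)$$

The first two terms of (14) have $N_1\leqslant n_0$ and second moment $\lesssim r$. They satisfy (15) with $\rho=1$.

**Optimisation.** Let $r_0=m^{-1/(s+1)}$. If $r\leqslant r_0$, then (15) is at most $mr_0^{2p+1}\leqslant\Gamma$.

If $r>r_0$, put $\tau=\min\{1,6/s\}$ and use $\min\{A,B\}\leqslant A^{1-\tau}B^\tau$. Since $\rho^{6-s\tau}\leqslant1$, the quantity (15) is at most

$$m^{1-\tau}r^{2p+1-\tau(s+1)}.$$

This is monotone in $r$. It equals $mr_0^{2p+1}$ at $r=r_0$, and is $\lesssim m^{1-\tau}$ at $r=2\log m$. Both values are $\lesssim\Gamma$. Summing the $O(\log^4m)$ terms proves (13).

For $p=2$, take instead $\psi(x)=x^2\chi(x)$ and the single scale $r\in[\log m,2\log m)$. Only the bound $m^{1-\tau}$ then appears. □

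## D. PROOFS OF THE LOWER BOUNDS

### D.1. Proof of Theorem 4

Let $e_0,e_1,\dots$ be orthonormal in $\mathcal H$. For a large power $m$ of $2$, set

$$n=2m,\qquad a=m^{-1/s},\qquad b=(m^2\log m)^{-1/s},\qquad\kappa=\frac{ab}{16\sqrt n}.$$

Consider the random point $x=e_0+ae_i+bv$. Here $i$ is uniform in $\{1,\dots,n\}$, and $v$ is independent and uniform on the unit sphere of $W=\operatorname{span}(e_1,\dots,e_n)$. We have $1\leqslant\|x\|\leqslant2$.

**A fixed map.** We claim that every linear $L\colon\mathcal H\to\mathbb R^m$ satisfies

$$\mathbb P\big\{\big|\|Lx\|_p-\|x\|\big|\geqslant2\kappa\big\}\geqslant1/12.\qquad(16)$$

Let $K=W\cap\ker L$. Then $\sum_{i=1}^n\|P_Ke_i\|^2=\dim K\geqslant n/2$, so at least $n/3$ indices have $\|P_Ke_i\|\geqslant1/2$. Fix such an index and put $w=P_Ke_i/\|P_Ke_i\|$.

Obtain $x'$ from $x$ by replacing $v$ with $v-2\langle v,w\rangle w$. Given $i$, the points $x$ and $x'$ have the same law, and $Lx=Lx'$. Moreover,

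$$\big|\|x\|-\|x'\|\big|\geqslant\tfrac14\big|\|x\|^2-\|x'\|^2\big|=ab\,|\langle e_i,w\rangle\langle v,w\rangle|.$$

The density of $\langle v,w\rangle$ is at most $\sqrt{n/(2\pi)}$. Thus $|\langle v,w\rangle|\geqslant1/(2\sqrt n)$ with probability at least $1/2$. In that case, the two norms differ by at least $4\kappa$, and one of $x,x'$ has error at least $2\kappa$. Given $i$, this happens for $x$ with probability at least $1/4$, which proves (16).

**All maps at once.** Consider the maps with $\|Le_i\|_p\leqslant6/a$ for $0\leqslant i\leqslant n$. Approximate each column $Le_i$ within $\kappa/(3\sqrt n)$ in $\ell_p^m$. By the volumetric bound, this requires a net of at most $\exp(Cm^2\log m)$ maps. The approximation changes $\|Lx\|_p$ by at most $\kappa$, because the coordinates of $x$ have $\ell_1$-norm at most $3\sqrt n$.

Draw $\lceil C'm^2\log m\rceil$ independent copies of $x$, with $C'$ large. By (16) and a union bound, there is an outcome in which every map of the net has error at least $2\kappa$ at some sampled point. Let $\mathcal Y_m$ consist of the normalisations of these points, of $e_0$, and of the points $e_0+ae_i$ for $1\leqslant i\leqslant n$.

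Any map with distortion at most $1$ on $\mathcal Y_m$ satisfies the column bounds above. Consequently, every $L$ satisfies

$$\max_{y\in\mathcal Y_m}\big|\|Ly\|_p-1\big|\geqslant\kappa/2.\qquad(17)$$

**Covering numbers.** Let $\mathcal Y$ be the union of the $\mathcal Y_m$ over all large powers of $2$. Normalisation is $1$-Lipschitz outside the open unit ball. At resolution $\epsilon$, there are three cases.

1. The sets with $a+b\leqslant\epsilon$ all lie in the ball of radius $\epsilon$ around $e_0$.
2. A set with $b\leqslant\epsilon<a+b$ is covered by $2m+1$ balls, and here $m\leqslant(2/\epsilon)^s$.
3. A set with $b>\epsilon$ has $O(m^2\log m)$ points, and here $m^2\log m<\epsilon^{-s}$.

Summing over powers of $2$ gives $N_{\mathcal Y}(\epsilon)\leqslant C\epsilon^{-s}$.

**The model.** Enumerate $\mathcal Y$ as $y_1,y_2,\dots$, and define the compact set

$$\mathcal M=\{0\}\cup\{2^{-k^2}y_k\mid k\geqslant1\}.$$

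Its normalised secant set $\mathcal S$ contains $\pm\mathcal Y$. For $k<l$, the normalised chords between the $k$-th and $l$-th points lie within $2\cdot2^{k^2-l^2}\leqslant4^{1-l}$ of $\pm y_k$. All but $O(\log^2(2/\epsilon))$ points of $\mathcal S$ are therefore within $\epsilon$ of $\pm\mathcal Y$. It follows that $N_{\mathcal S}(2\epsilon)\leqslant C\epsilon^{-s}$, so Assumption 1 holds.

Inequality (17) proves the theorem for large powers of $2$. The general case follows because $\delta_p(\mathcal M,m)$ is non-increasing in $m$. □

### D.2. Proof of Proposition 5

Suppose that $L$ has RIP constant $\delta\leqslant1/2$ on $\mathbb R^{k+1}$. Write

$$\|Ly\|_p^p=\int|\langle v,y\rangle|^p\,d\mu(v),$$

where $\mu$ is an even positive measure on the unit sphere with at most $2m$ atoms. Its mass $|\mu|$ is at least $2^{-p}$. Let $\mu_n$ be its spherical harmonic component of degree $n$. Norms of these components are taken in $L^2$ of the uniform probability measure.

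For even $n$, the kernel $|\langle v,y\rangle|^p$ acts on harmonics of degree $n$ by the multiplier

$$\lambda_n=C_{p,k}(-1)^{n/2}\,\frac{\Gamma((n-p)/2)}{\Gamma((n+k+1+p)/2)},$$

where $\Gamma$ is the gamma function and $C_{p,k}\ne0$ when $p$ is not even [15, Ch. 3]. Hence $\lambda_n^{-2}\leqslant Cn^{2p+k+1}$ for even $n\geqslant2$. Parseval's identity gives $\sum_{n\geqslant2}\lambda_n^2\|\mu_n\|^2\leqslant C\delta^2$.

Choose $\rho$ with $(1-\rho)^{-k}=4m$. The Poisson kernel $(1-\rho^2)/\|v-\rho v'\|^{k+1}$ is positive, and is at least $(1-\rho)^{-k}$ on the diagonal. Integrating it against $\mu\otimes\mu$ yields

$$\sum_{n\geqslant0}\rho^n\|\mu_n\|^2\geqslant(1-\rho)^{-k}\frac{|\mu|^2}{2m}=2|\mu|^2.$$

The term $n=0$ equals $|\mu|^2$, and the odd terms vanish. Therefore

$$4^{-p}\leqslant C\delta^2\sup_n\rho^nn^{2p+k+1}\leqslant C'\delta^2m^{(2p+k+1)/k},$$

which is the stated bound. □
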